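# On the Order of Turns in Decentralized (Δ+1)-Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized coloring algorithm of Bhartia et al., a vertex that shares its color with a neighbor draws a new one at random from $\Delta+1$ colors. The algorithm is known to take $O(n\log\Delta)$ expected recolorings when vertices act in uniformly random order. We ask whether the order needs to be random, and show that it does not. From any start, under any order that is fixed in advance and gives each vertex between $1$ and $\kappa$ turns per round, *every* vertex recolors $O(\kappa\log\Delta)$ times in expectation. A per-vertex bound of $O(\log\Delta)$ also holds for the random order. Round robin takes at most $n\ln\Delta+O(n)$ expected recolorings on every graph, which matches cliques up to $O(n)$. In contrast, an adaptive order with at most two turns per vertex per round can force $\Omega(n\Delta^{1/3})$ recolorings from a bad start, and a fixed but unfair order can force $\Omega(n\Delta)$ from a random start. The upper bounds come from comparing conflicts with coalescing random walks.

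## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta\ge2$, and put $D:=\Delta+1$. Greedy coloring with $D$ colors succeeds in one pass, whatever the order of the vertices. It requires each vertex to read the colors of its neighbors.

A wireless access point choosing a channel has less information. It can tell that some neighbor is interfering with it, and nothing more. For this *conflict detection model*, Bhartia et al. [3] proposed the algorithm below, which we state with the order of turns as an input. A vertex is *conflicted* if it has the same color as one of its neighbors.

> **Decentralized Coloring** (graph $G$, schedule $v_1,v_2,\ldots$)
>
> 1. Start from a coloring $\chi_0:V\to\{1,\ldots,D\}$.
> 2. At turn $s=1,2,\ldots$, the vertex $v_s$ checks whether it is conflicted.
> 3. If so, it *recolors*: it draws a uniformly random color from $\{1,\ldots,D\}$. Otherwise it does nothing.

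The original algorithm has a *random start*, meaning that $\chi_0$ is uniform, and a *random order*, meaning that the $v_s$ are independent and uniform. Chakrabarty and de Supinski [5] proved that the worst-case expected number of recolorings is $\Theta(n\Delta)$ when an adversary picks both the start and the order. They conjectured a bound of $O(n\log\Delta)$ for the original algorithm. Bertschinger et al. [2] proved this from any start, by a drift argument that averages over the random choice of vertex.

What does the random order contribute? Would it do as well to go through the vertices cyclically? On cliques, the order makes no difference.

**Example 1.** As observed in [5], a color that is present in $K_D$ never disappears, so the algorithm is collecting $D$ coupons. This holds for every schedule that lists each vertex infinitely often. Let $H_k$ be the $k$th harmonic number. From a random start, a disjoint union of copies of $K_D$ takes $n(H_D-1)\ge n\ln\Delta-n$ expected recolorings, not counting the initial draws.

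Our first contribution identifies two properties of the random order that suffice on every graph. A schedule is *oblivious* if it is chosen independently of the colors. It is *$\kappa$-fair* if it is a concatenation of independent, possibly random, finite sequences called *rounds*, such that in each round each vertex appears

- with probability at least $3/4$, and
- at most $\kappa$ times in expectation.

Any fixed sequence of permutations of $V$ is $1$-fair. The random order is $2$-fair, with rounds of $2n$ turns. Independent Poisson clocks with rates in $[1,r]$ are $2r$-fair, with rounds of two time units. In Section 3 we prove the following. All implied constants in this paper are absolute.

**Theorem 1.** *For every graph, every initial coloring and every $\kappa$-fair oblivious schedule, each vertex recolors $O(\kappa\log\Delta)$ times in expectation. If every round contains every vertex, then each vertex is conflicted at the end of round $t$ with probability $O(1/t)$, regardless of $\kappa$.*

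This strengthens [2] even for the random order, since that paper bounds the sum over all vertices. A per-vertex bound was proved in [5] for a *persistent* variant of the algorithm, with random start and random order.

Our second contribution concerns *round robin*, which repeats one permutation forever. In Section 4 we show that Example 1 is its worst case up to an additive $O(n)$.

**Theorem 2.** *For every graph, every initial coloring and every permutation of the vertices, round robin takes at most $n\ln\Delta+O(n)$ expected recolorings.*

Our last two contributions, proved in Section 2, show that neither hypothesis of Theorem 1 can be removed. An *adaptive* scheduler sees the current coloring before it assigns each turn.

**Theorem 3.** *For all integers $\Delta\ge8$ and $\kappa\ge2$, there are an initial coloring of $K_{\Delta,\Delta}$ and an adaptive scheduler, giving each vertex between $1$ and $\kappa$ turns per round, that force $\Omega(n\Delta^{1-2/(\kappa+1)})$ expected recolorings.*

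For $\kappa=\lceil\log_2\Delta\rceil$ this is $\Omega(n\Delta)$, while every oblivious schedule with the same $\kappa$ takes $O(n\log^2\Delta)$.

**Theorem 4.** *For every $\Delta\ge8$, there are a graph of maximum degree $\Delta$ and a fixed schedule, listing each vertex infinitely often, that force $\Omega(n\Delta)$ expected recolorings from a random start.*

The case of a random start and an adversarial order was left open in [5]. Together with the $O(n\Delta)$ upper bound there, Theorem 4 settles it for Decentralized Coloring.

**Remark 1.** For $\kappa\le\Delta$, the dependence on $\kappa$ in Theorem 1 is optimal up to the logarithm. Following [5], give the right side of $K_{\Delta,\Delta}$ the colors $1,\ldots,\Delta$ and the left side the color $1$. If the first round opens with $\kappa$ turns for each left vertex, then each of them recolors at least $\kappa/e$ times in expectation.

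Theorem 3 does not cover $\kappa=1$, and we leave that case open.

**Question 1.** Can an adaptive scheduler force $\Omega(n\Delta)$ expected recolorings while giving each vertex exactly one turn per round?

## 2 Decentralized Coloring with Adversarial Order

### 2.1 Adversarial Start, Adaptive Order

We start with Theorem 3, which adapts the bipartite example of [5]. The scheduler tries to give each right vertex its turn at a moment when it is not conflicted.

*Proof of Theorem 3.* Let $\ell:=\lfloor D^{1-2/(\kappa+1)}/2\rfloor$, so that $1\le\ell\le D/2$. Color the right side with $1,\ldots,\Delta$. Give $\ell$ left vertices the color $1$, and the other left vertices the color $D$. Each round has three parts.

1. Every unconflicted right vertex gets one turn. The other right vertices are *waiting*.
2. Each left vertex gets one turn. It gets further turns, up to $\kappa$ in all, as long as it has the color of a waiting vertex.
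3. Every waiting vertex gets one turn.

Call it a *failure* if a right vertex recolors. Until the first failure, a left vertex is conflicted iff its color is not $D$. Hence at most $\ell$ left vertices recolor, and at most $\ell$ right vertices are waiting in any round.

A failure requires some left vertex to draw a waiting color $\kappa$ times in a row. The probability of a failure in the first $T:=\lfloor D/4\rfloor$ rounds is therefore at most
$$T\ell\left(\frac{\ell}{D}\right)^{\kappa}\le\frac{D^2}{4}\left(\frac{\ell}{D}\right)^{\kappa+1}\le\frac1{32}.$$

Fix one of the $\ell$ left vertices that start with color $1$. Before a failure, it draws the color $D$ in a given round with probability at most $\frac1D\sum_{i\ge0}(\ell/D)^i\le2/D$. So with probability at least $1-\frac12-\frac1{32}$, it recolors in each of the first $T$ rounds. The expected total is $\Omega(\ell T)$, and $n=2\Delta$. ∎

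### 2.2 Random Start, Unfair Order

We now prove Theorem 4. We store $\Omega(n)$ of the initial conflicts and release them one at a time into a tree-like region. There, each causes $\Omega(\Delta)$ recolorings in expectation.

Let $k:=\lfloor\Delta/3\rfloor$ and $d:=\Delta-k$. Finite $d$-regular graphs of arbitrarily large girth exist [9]. Let $G_0$ be one with girth greater than $2\Delta+1$. For each vertex $x$ of $G_0$, create four sets $P_x,Q_x,R_x,L_x$ of $k$ vertices each, and add edges as follows.

- The set $P:=\bigcup_xP_x$ induces $k$ disjoint copies of $G_0$, with $P_x$ consisting of the $k$ copies of $x$.
- Each $Q_x$ is a clique. We write $Q:=\bigcup_xQ_x$.
- Each of the pairs $(P_x,Q_x)$, $(Q_x,R_x)$ and $(R_x,L_x)$ is completely joined.

Vertices of $P$ have degree $\Delta$, and all others have degree less than $3k\le\Delta$.

For $p\in P$, the ball of radius $\Delta$ around $p$ in its copy of $G_0$ is a tree, which we root at $p$. For each vertex $w$ of this tree, with children $w_1,\ldots,w_j$, define a sequence of turns recursively:
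$$\sigma_p(w):=\text{the sequence } w,\ \sigma_p(w_1),\ \ldots,\ \sigma_p(w_j),\ \text{ repeated $\Delta$ times.}$$

**Lemma 1.** *Let $w$ have height $h$ in this tree, and let $\lambda:=1-4/\Delta$. Run $\sigma_p(w)$ from any coloring in which $w$ is conflicted and every clique $Q_x$ has $k$ distinct colors. Then the expected number of recolorings is at least $a_h:=1+\lambda+\cdots+\lambda^h$.*

*Proof.* We use induction on $h$. The first turn is a recoloring, which settles $h=0$. Let $h\ge1$ and $w\in P_x$. No vertex of $Q$ gets a turn, so the cliques keep their colors.

If $w$ draws a color of $Q_x$, it is still conflicted at its next turn. Hence $w$ recolors in repetition $i=0,\ldots,\Delta-1$ with probability at least $(k/D)^i$. When it does, it takes the color of a given child $w'$ with probability $1/D$. In that case $w'$ is still conflicted when $\sigma_p(w')$ begins, since neither $w$ nor $w'$ has a turn in between.

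There are at least $d-1$ children, and $D-k=d+1$. By induction, the expected number of recolorings is at least
$$1+a_{h-1}\,\frac{d-1}{D}\sum_{i=0}^{\Delta-1}\left(\frac kD\right)^i=1+a_{h-1}\left(1-\frac2{d+1}\right)\left(1-\left(\frac kD\right)^{\Delta}\right).$$
This is at least $1+\lambda a_{h-1}=a_h$, because $2/(d+1)\le3/\Delta$ and $(k/D)^\Delta\le3^{-\Delta}\le1/\Delta$. ∎

Note that $a_\Delta\ge(1-e^{-4})\Delta/4$.

*Proof of Theorem 4.* Choose $N$ with $n(1-1/D)^N\le1/2$. The schedule has one *phase* for each $x$ and each $r\in R_x$, and continues with round robin after the last phase. The phase of $r$ has three parts.

1. One after another, the vertices of $P\cup Q$ each get a batch of $N$ consecutive turns.
2. The vertex $r$ gets one turn.
3. For each $q\in Q_x$ in succession, $q$ gets one turn, followed by the sequences $\sigma_p(p)$ for all $p\in P_x$.

There are $n/4$ phases, so it suffices to show that each has $\Omega(\Delta)$ expected recolorings.

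With probability $1-(1-1/D)^k=\Omega(1)$, the initial color of $r$ appears in $L_x$. Then $r$ is conflicted in part 2, since neither $r$ nor any vertex of $L_x$ has had a turn before it.

Every vertex always has a color that its neighbors do not use. So, whatever the history, with probability at least $1/2$ every vertex in part 1 ends its batch unconflicted. Then no vertex of $P\cup Q$ is conflicted after part 1, because an edge keeps its colors after the last batch given to one of its endpoints.

Given these two events, $r$ draws the color of some $q\in Q_x$ with probability $k/D$. This $q$ is then the only conflicted vertex of $P\cup Q$. Nothing changes until the turn of $q$, when it recolors.

For each $p\in P_x$, the new color of $q$ is that of $p$ with probability $1/D$. This color was absent from $Q_x$, so all the cliques still have $k$ distinct colors. The sequences $\sigma_{p'}(p')$ for $p'\in P_x\setminus\{p\}$ lie in other copies of $G_0$, so $p$ is still conflicted when $\sigma_p(p)$ begins. By Lemma 1, summing over the $k$ choices of $p$, the phase has at least $\Omega(1)\cdot(k/D)^2\,a_\Delta=\Omega(\Delta)$ expected recolorings. ∎

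## 3 Decentralized Coloring with Fair Oblivious Order

This section proves Theorem 1. The difficulty is that one recoloring can create many conflicts, and these are correlated through the colors of the neighbors. We therefore pass to a process that has no colors.

Let $E(v)$ be the set of edges at $v$. Give each vertex $v$ exactly $D$ *slots*: one for each edge of $E(v)$, and the rest blank. For each turn $s$, draw a *pointer* $e_s$ uniformly from the slots of $v_s$, independently of the other pointers and of the colors.

Start with one particle on every edge. At turn $s$, all particles on $E(v_s)$ move to $e_s$, or vanish if $e_s$ is blank. Particles that meet stay together, so they perform coalescing random walks on the edges. Let $W_s$ be the set of occupied edges after turn $s$. Call turn $s$ *active* if $W_{s-1}$ meets $E(v_s)$.

Let $M_s$ be the set of monochromatic edges after turn $s$ of the algorithm. It need not be contained in $W_s$, but it is no more likely to meet any given set.

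**Lemma 2.** *For every initial coloring, every fixed schedule, every $s$ and every $F\subseteq E$,*
$$\Pr[M_s\cap F\neq\emptyset]\le\Pr[W_s\cap F\ne\emptyset].$$

In particular, a turn is a recoloring with at most the probability that it is active.

Now consider a fair oblivious schedule. Let $\varepsilon\le1/4$ bound the probability that a given vertex is missing from a given round. Let $p_t$ be the maximum, over all edges, of the probability of being occupied at the end of round $t$, with $p_0=1$.

**Lemma 3.** *The following hold.*

*(a) Conditioned on the sequence of turns in round $t+1$, each of them is active with probability at most $Dp_t$.*

*(b) $p_{t+1}\le\left(1-\frac3{4D}\right)p_t$.*

*(c) $Dp_t\le\frac{160}t+\frac{52}D+D\varepsilon^{t/2}$ for $t\ge1$.*

We deduce the theorem before proving the lemmas.

*Proof of Theorem 1.* For $1\le t\le D$, part (c) gives $Dp_t\le212/t+D2^{-t}$, and the last term is absent if $\varepsilon=0$. In particular $Dp_D=O(1/D)$. Part (b) then gives $Dp_t=O(1/D)\cdot e^{-3(t-D)/(4D)}$ for $t\ge D$. Hence
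$$\sum_{t\ge0}\min(1,Dp_t)=O(\log\Delta),\qquad\sum_{t\ge D}Dp_t=O(1),\qquad Dp_t=O(1/t)\ \text{ if }\varepsilon=0.\tag{1}$$
Since the schedule is oblivious, we may average Lemma 2 over it. By Lemma 3(a), a vertex $v$ recolors at most $\kappa\min(1,Dp_t)$ times in expectation during round $t+1$. By Lemma 2 with $F=E(v)$, it is conflicted at the end of round $t$ with probability at most $Dp_t$. Both claims follow from (1). ∎

### 3.1 Conflicts and Coalescing Walks

We run the particles backward, as in the classical duality with the voter model [11]. Given $s$ and $F$, define the *dual sets* by $B_s:=F$ and, for $r=s,\ldots,1$,
$$B_{r-1}:=\begin{cases}B_r\cup E(v_r)&\text{if }e_r\in B_r,\\ B_r\setminus E(v_r)&\text{otherwise.}\end{cases}$$
Thus $B_r$ is the set of edges from which a particle, placed there after turn $r$, would be in $F$ after turn $s$. It depends only on the turns and pointers after turn $r$. For every $r\le s$,
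$$W_s\cap F\ne\emptyset\iff W_r\cap B_r\ne\emptyset.\tag{2}$$

*Proof of Lemma 2.* We claim that for $1\le r\le s$,
$$\Pr[M_r\cap B_r\ne\emptyset]\le\Pr[M_{r-1}\cap B_{r-1}\ne\emptyset].\tag{3}$$
Write $v=v_r$. Condition on $B_r$ and on the coloring before turn $r$. Both are independent of $e_r$ and of the color drawn at turn $r$. Outside $E(v)$, the set $M_r$ agrees with $M_{r-1}$, and $B_r$ agrees with $B_{r-1}$. There are three cases.

- If $M_{r-1}\cap B_r$ contains an edge outside $E(v)$, both events in (3) hold.
- If it does not, and $v$ is not conflicted, both events fail.
- Otherwise $v$ recolors. The left event requires an edge of $B_r\cap E(v)$ to be monochromatic afterward. By the union bound, this has probability at most $|B_r\cap E(v)|/D$. Since $M_{r-1}$ meets $E(v)$, the right event holds whenever $e_r\in B_r$. This has probability exactly $|B_r\cap E(v)|/D$.

This proves (3). Chaining these inequalities gives $\Pr[M_s\cap F\ne\emptyset]\le\Pr[B_0\ne\emptyset]$. The right side equals $\Pr[W_s\cap F\ne\emptyset]$ by (2), because $W_0=E$. ∎

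### 3.2 The Decay of the Particles

Define the *mass* of an edge set $B$ to be $|B|/D$. We show that a small dual set must fluctuate during a round, however the turns are arranged. As a result, it dies out at least as fast as a critical branching process.

**Lemma 4.** *Run the dual backward through one round of a fair schedule, starting from a fixed set $B$ of mass $m$. Let $m'$ be the resulting mass. Then $\mathbb E[m']\le m$. If $m\le D/52$ and $0\le\theta\le1$, then also*
$$\mathbb E\big[e^{-\theta m'}\big]\ge e^{-(\theta-\theta^2/40)m}.$$

*Proof.* First fix the sequence of turns in the round. At a turn of $v$, let $b$ be the mass of the part of the current set that lies in $E(v)$. Let $\xi$ indicate that the pointer lies in the current set, and put $Y:=\xi-b$. Given the steps processed so far, $\xi$ is Bernoulli with mean $b$.

If $\xi=1$, the step adds $\deg(v)-Db\le D|Y|$ edges. If $\xi=0$, it removes exactly $Db=D|Y|$ edges. Summing over the round gives $m'\le m+\sum Y$, and so $\mathbb E[m']\le m$.

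Let $\Psi:=\sum|Y|$. Let $B^\circ$ be the set of edges of $B$ whose endpoints both appear in the round, and let $m^\circ$ be its mass. We claim that for every outcome of the pointers,
$$\Psi\ge m^\circ-13m^2/D.\tag{4}$$
We may assume $\Psi<m$. Let $U$ be the set of vertices that have a turn with $\xi=1$. At such a turn of $u$, the current set has $D-D|Y|$ edges at $u$. The union of all the dual sets in the round has at most $D(m+\Psi)$ edges. Summing its degrees over $U$ gives
$$D|U|-D\Psi\le2D(m+\Psi),$$
so $|U|\le5m$. An edge of $B^\circ$ with an endpoint outside $U$ is removed at some step, at the latest at a turn of that endpoint. Hence $D\Psi\ge Dm^\circ-|U|^2/2$, which proves (4).

Next consider one step, conditioned on those already processed. We have $\mathbb E[Y]=0$, $\mathbb E[Y^2]=b(1-b)$ and $\mathbb E|Y|=2b(1-b)$. The variable $Z:=-\theta Y-\theta^2|Y|/10$ satisfies $0.9\,\theta|Y|\le|Z|\le2$. Since $e^z\ge(1+z/2)^2$ for $z\ge-2$,
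$$\mathbb E\big[e^Z\big]\ge1-\frac{\theta^2b(1-b)}5+\frac{0.81\,\theta^2b(1-b)}4\ge1.$$
Applying this to each step in succession gives $\mathbb E[\exp(-\theta\sum Y-\theta^2\Psi/10)]\ge1$.

If $m\le D/52$, then $\Psi\ge m^\circ-m/4$ by (4). Therefore
$$\mathbb E\big[e^{-\theta m'}\big]\ge e^{-\theta m}\,\mathbb E\big[e^{-\theta\sum Y}\big]\ge\exp\left(-\theta m+\frac{\theta^2}{10}\Big(m^\circ-\frac m4\Big)\right).$$
Finally, average over the sequence of turns. Fairness gives $\mathbb E[m^\circ]\ge m/2$, and Jensen's inequality finishes the proof. ∎

*Proof of Lemma 3.* Condition on the sequence of turns in round $t+1$, which is independent of the particles at the end of round $t$. After a turn of $v$, each edge of $E(v)$ is occupied with probability at most $1/D$ times the sum of the previous occupation probabilities on $E(v)$. So no occupation probability exceeds $p_t$ during the round, which gives (a). If an endpoint of an edge has a turn, the edge ends the round with occupation probability at most $(1-1/D)p_t$. This happens with probability at least $3/4$, which gives (b).

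For (c), run the dual from a single edge $e$ at the end of round $t$. Let $m_i$ be its mass at the end of round $i$. As $i$ decreases, $m_i$ is a nonnegative supermartingale started at $m_t=1/D$. Let $\mathcal A_i$ be the event that $m_r\le D/52$ for all $r$ with $i<r\le t$. Put $j:=\lceil t/2\rceil$. The maximal inequality shows that $\mathcal A_j$ fails with probability at most $52/D^2$.

Set $\theta_j:=1$ and $\theta_i:=\theta_{i-1}-\theta_{i-1}^2/40$ for $i>j$. Then $1/\theta_i\ge1/\theta_{i-1}+1/40$, so $\theta_t\le80/t$. For $j<i\le t$, apply Lemma 4 to round $i$, conditioned on the later rounds and their pointers. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal A_{i-1}}(1-e^{-\theta_{i-1}m_{i-1}})\big]\le\mathbb E\big[\mathbf 1_{\mathcal A_i}(1-e^{-\theta_im_i})\big].$$
Chaining these inequalities yields
$$\mathbb E\big[\mathbf 1_{\mathcal A_j}(1-e^{-m_j})\big]\le\frac{\theta_t}D\le\frac{80}{tD}.\tag{5}$$

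Once an endpoint of an edge has had a turn, the edge can be occupied only if the pointer at the latest such turn selected it. So each edge is occupied at the end of round $j$ with probability at most $1/D+\varepsilon^j$. The particles at that time are independent of the later rounds and pointers. Given those, the particles meet the dual set with probability at most
$$\min(1,m_j)+Dm_j\varepsilon^j\le2(1-e^{-m_j})+Dm_j\varepsilon^j.$$
By (2), (5) and $\mathbb E[m_j]\le1/D$, the edge $e$ is occupied at the end of round $t$ with probability at most $52/D^2+160/(tD)+\varepsilon^j$. This is (c). ∎

## 4 Decentralized Coloring with Round-Robin Order

This section proves Theorem 2. The constant in front of $n\ln\Delta$ comes from two estimates. The first shows that particles collide nearly as often as independent arrivals would. The second shows that, on average, a particle moves about twice per round.

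Number the vertices in the order of the permutation, and write $(v,t)$ for the turn of $v$ in round $t$. Let $\alpha(z)$ be the probability that turn $z$ is active. Define
$$S_t:=\sum_v\alpha(v,t),\qquad S:=\sum_{t\ge1}S_t,\qquad X_t:=\frac1D\sum_{uv\in E,\ u<v}\alpha(v,t).$$
Here $X_t$ is the expected number of occupied edges after round $t$. By Lemma 2, it suffices to show that $S\le nH_\Delta+O(n)$. Lemma 3(a) and (1) already give
$$\alpha(v,t)=O(1/t),\qquad\sum_{t>D}S_t=O(n),\qquad S=O(n\log\Delta).\tag{6}$$

Let $z=(v,t)$ with $t\ge2$. Each vertex $u$ in the neighborhood $\Gamma(v)$ has exactly one turn $y$ between $(v,t-1)$ and $z$. We call $y$ a *predecessor* of $z$, write $y\to z$, and say that $y$ *points to* $v$ if its pointer is $uv$. The turn $z$ is active iff some active predecessor points to $v$. Hence
$$\alpha(z)\le\mu(z):=\frac1D\sum_{y\to z}\alpha(y).\tag{7}$$

**Lemma 5.** *Let $\beta:=\frac{D^2}{(D-1)(D-2)}$. Every turn $z$ after the first round satisfies $\alpha(z)+\alpha(z)^2/2\le\beta\mu(z)$.*

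**Lemma 6.** *$\sum_{t\ge1}X_t\le S/2+O(n)$.*

*Proof of Theorem 2.* For $t\ge2$,
$$\sum_v\mu(v,t)=\frac1D\sum_{uv\in E,\ u<v}\big(\alpha(u,t)+\alpha(v,t-1)\big)\le S_t-X_t+X_{t-1}.$$
Sum Lemma 5 over round $t$ and use $\sum_v\alpha(v,t)^2\ge S_t^2/n$. This gives
$$\frac{S_t^2}{2n}\le(\beta-1)S_t+\beta(X_{t-1}-X_t).$$
Multiply by $t-1$ and sum over $2\le t\le D$. Since $\beta-1=O(1/D)$, Lemma 6 and (6) give
$$\frac1{2n}\sum_{t=2}^D(t-1)S_t^2\le O(n)+\beta\sum_{t\ge1}X_t\le\frac S2+O(n).$$
Let $S':=\sum_{t=2}^DS_t$, so that $S=S'+O(n)$ by (6). By Cauchy–Schwarz, for an absolute constant $C$,
$$(S')^2\le H_\Delta\sum_{t=2}^D(t-1)S_t^2\le nH_\Delta(S'+Cn).$$
If $S'\ge nH_\Delta$, dividing by $S'$ gives $S'\le nH_\Delta+Cn$. In either case $S\le nH_\Delta+O(n)$. ∎

It remains to prove the two lemmas. The first needs care because the predecessors of a turn influence one another.

*Proof of Lemma 5.* Let $z=(v,t)$, and consider only the turns before $z$. Define a *modified* particle system that uses the same pointers, with one exception. If a predecessor of $z$ points to $v$, its pointer is redrawn uniformly from the other $D-1$ slots. Let $K$ and $\widetilde K$ count the active predecessors of $z$ in the original and modified systems, so that $\mathbb E[K]=D\mu(z)$.

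A run of either system is described by its pointers at active turns. Consider a run with $k$ active predecessors, none of which points to $v$. Its probability in the original system is $(1-1/D)^k$ times its probability in the modified one. Summing over these runs and applying Jensen's inequality,
$$1-\alpha(z)=\mathbb E\big[(1-1/D)^{\widetilde K}\big]\ge(1-1/D)^{\mathbb E[\widetilde K]}.$$
Taking logarithms,
$$\alpha(z)+\frac{\alpha(z)^2}2\le-\ln(1-\alpha(z))\le\frac{\mathbb E[\widetilde K]}{D-1}.\tag{8}$$

We next compare $\widetilde K$ with $K$. Say that a particle *visits* a turn of $u$ if it lies on $E(u)$ just before that turn. Call a predecessor a *diversion* if it is active in the modified system and its pointer is redrawn. The expected number of diversions is $\mathbb E[\widetilde K]/D$. At each diversion, place a *probe* on the redrawn slot, unless that slot is blank. The probe is a particle that follows the original pointers from then on.

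A particle of the modified system follows its original trajectory until its first diversion. After that, it agrees with the probe from its latest diversion. Hence $\widetilde K$ is at most $K$ plus the number of visits by probes to predecessors of $z$.

Each $u\ne v$ has one turn between $(v,t-1)$ and $z$. Let $g(u)$ be the expected number of predecessors of $z$ visited from this turn on, by a particle that visits it and follows the original pointers. Then
$$g(u)=\mathbf 1[u\in\Gamma(v)]+\frac1D\sum_wg(w),$$
where $w$ ranges over the vertices of $\Gamma(u)\setminus\{v\}$ that come after $u$ in this interval. Multiply by $g(u)$ and sum over $u$. Each edge of $G-v$ is counted once, so
$$\|g\|_2^2=\sum_{u\in\Gamma(v)}g(u)+\frac1D\sum_{uw\in E(G-v)}g(u)g(w)\le\sqrt\Delta\,\|g\|_2+\frac12\|g\|_2^2.$$
Thus $\|g\|_2\le2\sqrt\Delta$.

Given a diversion at a turn of $u$, the redrawn slot is uniform among $\Delta$ slots, and the later original pointers are still independent and uniform. So the expected number of predecessors that its probe visits is at most
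$$\frac1\Delta\sum_{w\in\Gamma(u)\setminus\{v\}}g(w)\le\frac{\|g\|_2}{\sqrt\Delta}\le2.$$
Therefore $\mathbb E[\widetilde K]\le D\mu(z)+2\,\mathbb E[\widetilde K]/D$, that is, $\mathbb E[\widetilde K]\le D^2\mu(z)/(D-2)$. Substituting into (8) proves the lemma. ∎

*Proof of Lemma 6.* Let $\mathcal E_t:=\frac1D\sum_{uv\in E}(\alpha(u,t)-\alpha(v,t))^2$. By Cauchy–Schwarz and $|E|\le nD$,
$$2X_t\le S_t+\frac1D\sum_{uv\in E}|\alpha(u,t)-\alpha(v,t)|\le S_t+\sqrt{n\mathcal E_t}.\tag{9}$$
For a turn $z$ after the first round, expanding the square and using (7) gives
$$\frac1D\sum_{y\to z}\big(\alpha(y)-\alpha(z)\big)^2\le\frac1D\sum_{y\to z}\alpha(y)^2-\alpha(z)^2.$$
Sum this over all turns in rounds $T+1,\ldots,2T$. The left side is at least $\sum_{T<t\le2T}\mathcal E_t$, because $(u,t)\to(v,t)$ for every edge $uv$ with $u<v$. On the right, every $y$ lies in one of the rounds $T,\ldots,2T$ and is a predecessor of at most $\Delta$ turns. After cancellation, (6) gives
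$$\sum_{T<t\le2T}\mathcal E_t\le\sum_v\alpha(v,T)^2=O(n/T^2).$$
By Cauchy–Schwarz again, $\sum_{T<t\le2T}\sqrt{n\mathcal E_t}=O(n/\sqrt T)$. Summing over $T=1,2,4,\ldots$ and using $\mathcal E_1\le n$, we get $\sum_{t\ge1}\sqrt{n\mathcal E_t}=O(n)$. The lemma follows from (9). ∎

## 5 Related Work

The closest works are [5] and [2]. Chakrabarty and de Supinski [5] prove their per-vertex bound for the persistent variant, in which a chosen vertex keeps drawing until it is unconflicted. They couple a neighborhood with a clique, using the fact that no vertex is chosen twice. Bertschinger et al. [2] treat the original algorithm with a global potential function. They also give tail bounds, and show that recoloring all conflicted vertices simultaneously takes exponential time on cliques. For round robin, the best earlier bound we know of is the $O(n\Delta)$ bound of [5], which holds for all orders.

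Random walks and schedules have been studied for other coloring procedures. Chalupa [6] models a moving conflict as a random walk, for a local search that uses the colors of neighbors. Coalescing particles appear in the $2$-coloring protocols of Israeli et al. [12]. De Panafieu et al. [7] determine how the number of moves varies with the scheduler for a different self-stabilizing rule, one that makes at most $n$ moves. Dyer, Goldberg and Jerrum [8] compare cyclic and random update orders for sampling colorings.

Several of our tools are classical. The duality between coalescing walks and the voter model is that of Holley and Liggett [11]. Comparing two particle systems by interpolating between them is also standard; see the comparison of the exclusion process with independent walks in [13, Chapter VIII]. The iteration of $\theta$ in Section 3.2 follows the usual proof of Kolmogorov's survival estimate for critical branching processes [1]. Density decay of order $1/t$ for coalescing walks was established by Bramson and Griffeath [4] on $\mathbb Z^d$ for $d\ge3$, and by Hermon et al. [10] on wider classes of graphs. Those results concern time-homogeneous walks, while Lemma 3 allows an arbitrary arrangement of turns within each round.

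## 6 Conclusion and Discussion

We studied how the order of turns affects Decentralized Coloring. In expectation:

- From any start, every vertex recolors $O(\kappa\log\Delta)$ times under any $\kappa$-fair oblivious schedule.
- From any start, round robin takes at most $n\ln\Delta+O(n)$ recolorings, and cliques match this up to $O(n)$.
- From an adversarial start, an adaptive scheduler with between $1$ and $\kappa\ge2$ turns per vertex per round can force $\Omega(n\Delta^{1-2/(\kappa+1)})$ recolorings.
- From a random start, a fixed but unfair schedule can force $\Omega(n\Delta)$ recolorings.

The upper bounds use the colors only in Lemma 2, and only through the fact that a recoloring makes each incident edge monochromatic with probability $1/D$. They therefore hold for any rule with this property, however it correlates the edges at the recolored vertex.

Besides Question 1, two gaps remain. For $\kappa\le\Delta$, the worst-case total over $\kappa$-fair oblivious schedules lies between $\Omega(n(\kappa+\log\Delta))$ and $O(n\kappa\log\Delta)$. Also, the graphs in Theorem 4 have at least exponentially many vertices in $\Delta$, and we do not know whether polynomially many suffice.
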